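# Route Depth Decides Which Predictive Coding Graphs are Supersets of Feedforward Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictive coding graph (PCG) with a hierarchical weight mask is known to compute a feedforward neural network (FNN) of the same depth. We extend this result to every block mask, using a graph invariant that we call route depth. With ReLU activations, a mask is a universal approximator if and only if its route depth is at least two. It simulates FNNs of all depths with polynomially many nodes if and only if its route depth is infinite. Linearly many nodes then suffice, and the simulation is exact, up to an output scale in one specified case. Even an acyclic, purely top-down mask can have this property. We also determine the universal masks for sigmoidal activations, where the criterion is different.

## 1 Introduction

Predictive coding graphs [1] compute by minimizing a sum of squared prediction errors, and may have forward, backward and lateral connections. Van Zwol [2] proved that they form a superset of FNNs. If the weight matrix is divided into blocks and only the blocks from each layer to the next are kept, the energy minimizer during testing is the feedforward pass. Universal approximation follows for this mask. The approximation power of PCGs with other connections is left open in [2].

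Related results concern states of zero energy. Predictive coding reproduces the forward pass of a layered network [3] or an acyclic computation graph [4]. Salvatori and Forasassi [5] recently showed that a contractive loop reproduces a deep equilibrium model. It is also known that a deep network can be packed into one wide equilibrium layer [6, 7]. In all these cases, information follows the direction of the edges. In a general PCG, errors that cannot be removed also carry information against the edges.

We account for both directions and classify all $2^{(L+1)^2}$ masks on $L+1$ layers, for every $L$. Our first result is that a ReLU PCG contains all FNNs up to the *route depth* of its mask, with a linear number of nodes. The hierarchical mask has route depth $L$, so the containment in [2] is a special case. Our second result is a converse. Together they determine which masks are universal and which efficiently contain all FNNs. Our third result settles universality for sigmoidal activations. We know of no earlier classification of this kind.

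## 2 Results

We study the testing phase, with inputs $x\in K=[0,1]^{n_x}$ and outputs $y\in\mathbb R^{n_y}$. We write $|\cdot|$ for the Euclidean norm and $s_+=\max(s,0)$ for the ReLU.

### 2.1 PCGs contain FNNs up to their route depth

**Definition 1.** An *FNN* of depth $D\ge1$ maps $a^0=x$ to $a^D$ by $a^\ell=f(w^{\ell-1}a^{\ell-1}+b^\ell)$. Its *size* is its number of nodes, inputs included.

**Definition 2.** A *topology*, or block mask, is a directed graph $\Gamma$ on the layers $0,\dots,L$, where $L\ge1$ and loops are allowed. A *PCG on* $\Gamma$ has activities $a^\ell\in\mathbb R^{n_\ell}$, with $a^0=x$, and energy

$$E=\sum_{\ell=0}^L|\epsilon^\ell|^2,\qquad \epsilon^\ell=a^\ell-f\Big(b^\ell+\sum_{k\to\ell}w^{\ell k}a^k\Big).$$

Its outputs are the last $n_y$ nodes of layer $L$. Let $Y(x)$ be the set of their values at the global minimizers of $E$. The PCG *computes $g$ within $\varepsilon$* if, for every $x\in K$, the set $Y(x)$ is nonempty and all its elements satisfy $\|y-g(x)\|_\infty\le\varepsilon$. The topology is *universal* if this can be achieved for all $n_x,n_y$, all continuous $g:K\to f(\mathbb R)^{n_y}$ and all $\varepsilon>0$.

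This is the energy and testing rule of [2], with two additions. We include biases, as universal approximation requires. We also let every non-input layer have arbitrary width, so that $n_L\ge n_y$. If no edge leaves layer $L$, extra nodes there influence nothing, and all our results hold with $n_L=n_y$.

**Definition 3.** A layer is *anchored* if it has a directed path, possibly of length zero, to layer $0$ or to a directed cycle. Loops count as cycles. The other layers are *free*. An edge $k\to\ell$ is *two-way* if $\ell$ is anchored. A *route* is a walk that starts at $0$ and never returns to $0$. It may cross any edge forwards, and two-way edges also backwards. The *route depth* $d(\Gamma)$ is the supremum of the number of forward steps over all routes ending at $L$. It is $0$ if there is no such route.

Routes resemble the active paths of d-separation [8], with the clamped input as the observed variable. That cycles can act like conditioning is known for causal models [9, 10].

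Route depth is easy to find. Parents of anchored layers are anchored, so the free layers form an acyclic graph and feed only free layers. A route that reaches a free layer can therefore only continue forwards. Call an edge *inner* if neither end is $0$. There are two cases.

- Some route to $L$ crosses an inner two-way edge. It can then cross that edge repeatedly, so $d(\Gamma)=\infty$.
- No route to $L$ does so. Then every step after the first goes forwards into a free layer, so $d(\Gamma)\le L$.

| Topology | $d(\Gamma)$ |
|---|---|
| Chain $0\to1\to\dots\to L$, with or without forward skips | $L$ |
| Chain plus $1\to0$ | $L$ |
| Chain plus one edge $\ell\to k$, with $1\le k\le\ell$ | $\infty$ |
| Top-down chain $0\leftarrow1\leftarrow\dots\leftarrow L$, with $L\ge2$ | $\infty$ |
| $0\leftarrow1\to2$ | $1$ |
| $0\leftarrow1\to2\to3$ | $2$ |
| $0\to1\leftarrow2\to3$ | $0$ |
| $0\to1\leftarrow2\to3$, with a loop at $1$ | $\infty$ |

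Call $\Gamma$ *exceptional* if $d(\Gamma)=\infty$ and layer $L$ has no parent other than possibly $0$.

**Theorem 1.** *Let $f$ be the ReLU, and let $g$ be computed by an FNN of size $S$ and depth $D\le d(\Gamma)$.*

1. *If $\Gamma$ is not exceptional, some PCG on $\Gamma$ with $O(S)$ nodes computes $g$ exactly.*
2. *If $\Gamma$ is exceptional, some PCG on $\Gamma$ with $O(S)$ nodes computes $\lambda g$ exactly, for some $\lambda>0$. For every integer $m\ge1$, another with $O(S+mn_x)$ nodes computes $g$ itself within $2^{-m}\operatorname{Lip}(g)$.*

*The implied constants depend only on $L$, and $\operatorname{Lip}$ refers to the maximum norms.*

The proof is in appendix A.1, where we also show that the factor $\lambda$ cannot be removed in general.

The difficulty is that a route of large depth may go back and forth over a single edge, so there is no feedforward network to embed. We store all activities of the FNN in one layer and let a child layer measure how much they violate the FNN equations. This violation is sent to the input or to a cycle, where it is added to an error that cannot vanish. The squared error then grows *linearly* in the violation, which enforces the equations exactly. The stored activities have an energy of their own, which would distort the result. We cancel this effect by a change of coordinates.

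Several ingredients are standard: complementarity formulations of the ReLU [11], the identity $z(z-p)=0$ for $z=p_+$ [12], exact penalties [13], and making a quadratic convex by adding terms that vanish on the feasible set [14]. The proof shows how to realize them with the PCG energy on any topology of infinite route depth.

### 2.2 Finite route depth limits what PCGs compute

A *feedforward map* consists of units, each applying $f$ to an affine function of the inputs and of earlier units. Its outputs are affine in the inputs and units. Its depth is the number of units in a longest chain.

**Theorem 2.** *Let $d=d(\Gamma)<\infty$. Consider a PCG on $\Gamma$ with $N$ nodes and any activation, such that $Y(x)\ne\emptyset$ on $K$.*

1. *There is a feedforward map $\Phi(x,t)$, with $t\in\mathbb R^{n_x}$, of depth at most $d$ and with at most $N$ units, such that for every $x\in K$ some $t$ satisfies $\Phi(x,t)\in Y(x)$. If no edge enters layer $0$, then $\Phi$ does not depend on $t$, and its outputs are units or constants.*
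2. *For every $m$ there is a ReLU FNN $G_m:[0,1]\to[0,1]^m$ of size $O(m^2)$, independent of the PCG, with the following property. If the PCG uses ReLUs and computes $\lambda G_m$ within $\lambda/7$ for some $\lambda>0$, then*

$$(N+1)^{2d}\,(m+1)^2\ge2^m.$$

We prove this in appendix A.2. When route depth is finite, only the input error can send information backwards to the layers that determine the output. This error has just $n_x$ coordinates. The two theorems give the classification.

**Corollary 1.** *Let $f$ be the ReLU.*

1. *$\Gamma$ is universal if and only if $d(\Gamma)\ge2$.*
2. *PCGs on $\Gamma$ compute every FNN of size $S$ exactly, up to a positive factor, with polynomially many nodes in $S$, if and only if $d(\Gamma)=\infty$. In that case $O(S)$ nodes suffice. The containment is then strict, since these PCGs also produce step functions.*

If no edge enters the input and $2\le d<\infty$, the depth bound in theorem 1 cannot be raised even by one. Safran [15, Theorem 3.1] gives a $[0,1]$-valued ReLU network on $\mathbb R^n$ with $d$ hidden layers and width $O(n^4)$. On a certain bounded set, it agrees with no network having $d-1$ hidden layers, an affine output and width at most $2^n/(2n(d-1))$. Rescale that set into $K$, and add $1$ to the function so that an output ReLU acts as the identity. By theorem 2, a PCG computing this function gives a network with $d-1$ hidden layers and width at most $N$, after skip connections are replaced by copies. Hence $N$ is exponential in $n$.

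### 2.3 Cycles do not anchor sigmoidal PCGs

Call $f$ *sigmoidal* if it is $C^2$, $f'>0$, and $f,f',f''$ are bounded. Examples are $\tanh$ and the logistic function. An *input route* is a route that crosses an edge backwards only if its head is $0$ or has a directed path to $0$.

**Theorem 3.** *For sigmoidal $f$, a topology is universal if and only if some input route to $L$ has at least two forward steps and ends with a forward step.*

The proof is in appendix A.3. With a bounded activation, the non-input errors can always be made to vanish, so cycles no longer force an error. For example, the last topology in the table contains every ReLU FNN, but is not universal for $\tanh$.

## 3 Discussion

We have determined which block masks are universal, for ReLU and for sigmoidal activations. This answers the question left open in [2] for these activations. For the ReLU, the result also separates the types of connection considered there. Forward skips leave the route depth of a chain unchanged, whereas one backward or lateral block between non-input layers makes it infinite. Neither cycles nor forward edges are necessary: the mask $0\leftarrow1\leftarrow2$ already simulates FNNs of every depth with linearly many nodes.

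Our results concern global minimizers during testing. They do not show that gradient-based inference finds these minimizers or that training finds the weights, which can be large. Universality is required in all dimensions, and our lower bounds use several outputs, so more masks may qualify for a single output. We have not classified the case in which edges leave layer $L$ and $n_L=n_y$ is imposed. The lower bounds remain valid there, and remark 2 treats the top-down chain. Finally, when $d$ is finite and edges enter the input, we do not know whether depth $d+1$ can be simulated efficiently.

## A Proofs

We build PCGs one group of nodes at a time. Several groups may share a layer, and a node may read any nodes in parent layers. Unspecified weights and biases are zero, and an unused layer gets one isolated node. A *root* is a node that reads no other node.

A *forward attachment* is an acyclic set of added non-input nodes that feed only each other. Their errors can always be made zero. They therefore perform a feedforward pass at every minimizer, without changing the minimizers of the rest.

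We use the following universal approximation theorem.

**Fact** ([16, Theorem 2.1]). *Let $f$ be continuous, nonlinear and asymptotically affine at $\pm\infty$. For any fixed positive number of hidden layers, networks with a linear output approximate every continuous function vanishing at infinity, uniformly on $\mathbb R^n$.*

This covers the ReLU and sigmoidal activations. Consequently, FNNs of any fixed depth $D\ge2$ approximate every continuous $g$ on a compact set with values in $f(\mathbb R)^{n_y}$. Indeed, apply the fact to a compactly supported extension of $g$ for the ReLU, or of $f^{-1}\circ g$ for sigmoidal $f$.

### A.1 PCGs contain FNNs up to their route depth

*Proof of theorem 1.* Suppose first that $d=d(\Gamma)$ is finite, and take a route to $L$ with $d$ forward steps. Pad the FNN to depth $d$ by copying its nonnegative output. If the first step is forward, attach the FNN along the route. Otherwise, put $n_x$ roots $u$ in the first layer after $0$, and predict $x$ by $u_+$. The energy $|u|^2+|x-u_+|^2$ has the unique minimizer $u=x/2$. Attach the FNN, with input $2u$, along the remaining steps.

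From now on, let $d=\infty$.

**Step 1: choosing the layers.** Take a route to $L$ that crosses an inner two-way edge, and let $\ell$ be its last anchored layer. The layer before $\ell$ on the route is anchored and is not $0$. If $\ell$ has a parent other than $0$, call that parent $k$ and put $k^+=\ell$. Otherwise put $k=\ell$ and let $k^+$ be the layer before it.

In both cases $k\to k^+$ is an inner two-way edge, and a directed walk leads from $k$ to $L$ avoiding $0$. This walk has length zero exactly when $\Gamma$ is exceptional. There is also a path $0=k_0,k_1,\dots,k_q=k$ of distinct anchored layers, with consecutive layers joined by an edge in some direction. Fix these edges. Set $\tau=1$ if the first points to $0$, and $\tau=0$ otherwise. Terms multiplied by $\tau$ are omitted when $\tau=0$.

**Step 2: carrying the input to layer $k$.** Let $B$ be a constant, chosen in step 8. A *relay* with affine input $s$ is a node with prediction $(s+B)_+$. We write its activity as $u+B$ and call $u$ its value. Nodes that read it subtract $B$ through their biases. Its error is $u-s$ whenever $s\ge-B$. Until step 8 we study the *idealized energy* $\widetilde E$, in which every relay has error $u-s$.

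Call a position $1\le i<q$ a *collider* if both adjacent path edges point to $k_i$. Put $u_0=x$. For each non-collider $i\ge1$, place a group $u_i\in\mathbb R^{n_x}$ in layer $k_i$. If a path edge points to $k_i$ from $k_{i'}$, this group consists of relays with input $u_{i'}$. Otherwise it consists of roots. For each collider $i$, we will enforce

$$u_{i-1}=u_{i+1}.\tag{1}$$

Colliders are never adjacent, so these groups exist.

**Step 3: writing the FNN as constraints.** Let $z_1,z_2,\dots$ be variables for the non-input nodes of the FNN, in feedforward order, and let $z_{\rm out}$ be those for its outputs. Put $v=(\xi,z)$, where $\xi\in\mathbb R^{n_x}$. Place roots

$$r=Rv-r_0$$

in layer $k$, with $R$ invertible. Thus $v$ is an affine function of the activities in that layer. Let $p_j(\xi,z_1,\dots,z_{j-1})$ be the pre-activation of node $j$ when the FNN receives the input $\chi(\xi)$. The affine map $\chi$ is chosen in step 5, and $R,r_0$ in step 6. We will enforce

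$$\xi=u_q,\qquad \min(z_j,\,z_j-p_j)=0\quad\text{for all }j.\tag{2}$$

The second condition says that $z_j=(p_j)_+$.

In the exceptional case $k=L$. We then add the outputs $y$ as roots in this layer, and include $y=\lambda z_{\rm out}$ in (2). In the other case, all terms below that involve $y$ or $\lambda$ are omitted.

For affine functions $A,A'$, penalize the constraint $A=0$ by $|A|=A_++(-A)_+$. Penalize $\min(A,A')=0$ by

$$\min(A,A')+2(-A)_++2(-A')_+=A_++(-A)_+-(A-A')_++2(-A')_+ .$$

This is at least $|\min(A,A')|$, and it vanishes when the constraint holds. Summing these penalties gives one function $P_i\ge0$ for each collider, and one for (2). Each has the form $P_i=\sum_\mu c_\mu(A_\mu)_+$. The number of terms and the coefficients $c_\mu$ do not depend on $\chi,R,r_0,\lambda$.

**Step 4: anchoring the penalties.** Let $\Lambda>0$. For each $P_i$, add *sensor* nodes $h_\mu$ with predictions $(\Lambda A_\mu)_+$. They lie in the collider's layer, or in $k^+$ for (2). These layers are anchored and can read the required nodes.

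We send the signal $\sum_\mu c_\mu h_\mu$ along a directed walk of positive length, using one relay in each interior layer. The signal that arrives is $\Lambda P_i$ plus a fixed linear combination of the errors of these sensors and relays.

If the sensor layer has a directed path to $0$, send the signal there. Let $I$ index these penalties. Predict the input node $x_j$ by

$$\big(2+\tau u_{1j}+\mathbf 1_{j=1}\cdot(\text{sum of the arriving signals})\big)_+ .$$

For $i\notin I$, send the signal to a directed cycle, which avoids $0$. Place new nodes $t_1,\dots,t_\rho$ around the cycle. Predict $t_{j+1}$ by $(t_j)_+$, and $t_1$ by $(t_\rho+s)_+$, where $s$ is $1$ plus the arriving signal. The errors of these nodes sum to at most $-s$, so their energy is at least $s_+^2/\rho$. For $s\ge0$, equality holds at $t_j=s(1-j/\rho)$.

We now eliminate all nodes added in this step. Since $x_j\ge0$, we have $(x_j-s_+)^2\ge(s-x_j)_+^2$, with equality when $s\ge x_j$. Also,

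$$\min_e\big(|e|^2+(s+c\cdot e)_+^2\big)=\frac{s_+^2}{1+|c|^2},$$

and for $s>0$ the minimizer has $s+c\cdot e>0$. Different signals involve disjoint sets of errors. Writing $P=(P_i)_i$, we obtain

$$\widetilde E\ \ge\ H_x(u,\Lambda P)-|u_q|^2+|r|^2+|y|^2,\tag{3}$$

where

$$\begin{aligned}H_x(u,\pi)={}&\sum_i|\epsilon(u_i)|^2+|u_q|^2+\sum_{i\notin I}\sigma_i'(1+\pi_i)_+^2\\&+\sum_j\sigma_j\Big(2-x_j+\tau u_{1j}+\mathbf 1_{j=1}\sum_{i\in I}\pi_i\Big)_+^2 .\end{aligned}\tag{4}$$

The first sum runs over the non-colliders $i\ge1$, and $\epsilon(u_i)$ is the error of group $u_i$. The constants $\sigma_j,\sigma'_i>0$ do not depend on $\chi,R,r_0,\lambda,\Lambda,B$. If all brackets in (4) are positive, some values of the eliminated nodes give equality in (3).

The function $H_x$ is convex and $C^1$. It is strictly convex in $u$, because the errors $\epsilon(u_i)$ determine $u$.

**Step 5: recovering the input.** Minimize $H_x(u,0)$ subject to (1), at first without the positive parts in (4). The problem separates over the coordinates $j$. Identify the variables equated by (1). Up to a constant, what remains is the energy of a path of springs with positive stiffnesses. Its first vertex is held at $x_j-2\tau$. Some vertices, including the last, are tied to zero by further springs.

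The minimizer is therefore

$$u^*_{ij}=\beta_{ij}(x_j-2\tau),$$

where $\beta$ solves the problem with the first vertex held at $1$. Each unclamped value of $\beta$ is an average, with positive weights, of its neighbours and, if it is tied, of zero. The maximum principle gives $0<\beta_{ij}\le1$. If $\tau=1$, then $\beta_{1j}<1$, since otherwise the value $1$ would propagate to the last vertex, which is tied to zero.

The input brackets at $u^*$ equal $(1-\tau\beta_{1j})(2-x_j)$. They are positive, uniformly on $K$. By convexity, $u^*$ is thus also the unique minimizer with the positive parts restored. Let $V(x)$ be the minimum value. The derivatives $\partial H_x/\partial\pi_i$ at $(u^*,0)$ are at least some $\kappa>0$ independent of $x$. Convexity gives

$$H_x(u,\pi)\ge V(x)+\kappa\sum_i\pi_i\qquad\text{whenever $u$ satisfies (1) and }\pi\ge0.\tag{5}$$

Since $\beta_{qj}>0$, the affine map $x\mapsto u_q^*$ is invertible. Let $\chi$ be its inverse.

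**Step 6: cancelling the energy of the stored activities.** Set

$$Q(v)=|\xi|^2+\sum_j\delta_jz_j(z_j-p_j)-\lambda^2|z_{\rm out}|^2 .$$

We choose $\delta_j>0$ and $\lambda>0$ so that the quadratic part of $Q$ is positive definite. Start from $|\xi|^2$ and add the terms in order. If $\bar p_j$ is the linear part of $p_j$, the $j$th term contributes

$$\delta_j(z_j-\bar p_j/2)^2-\delta_j\bar p_j^2/4 .$$

As $\bar p_j$ involves only earlier variables, a small $\delta_j>0$ gives a positive definite form in $(\xi,z_1,\dots,z_j)$. Finally take $\lambda$ small.

Completing the square gives $Q(v)=|Rv-r_0|^2-c_0$ with $R$ invertible. This defines $R$ and $r_0$, and yields

$$|r|^2+|y|^2=c_0+|\xi|^2+\sum_j\delta_jz_j(z_j-p_j)+|y|^2-\lambda^2|z_{\rm out}|^2.\tag{6}$$

Under (2), the right side is $c_0+|u_q|^2$.

**Step 7: the constraints hold exactly.** Take $u=u^*$ and solve (2). By the equality case of (3), this extends to a state of idealized energy $V(x)+c_0$. Let $E_0$ be the maximum of this value on $K$. It does not depend on $\Lambda$ or $B$.

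Consider any state with $\widetilde E\le E_0$, and put $\bar P=\sum_iP_i$. Its errors are at most $\sqrt{E_0}$ in absolute value, so $u,v,y$ are bounded independently of $x,\Lambda,B$. Below, $C$ denotes constants with the same independence.

The product $z_j(z_j-p_j)$ is a bounded multiple of $\min(z_j,z_j-p_j)$. Hence (6) gives

$$|r|^2+|y|^2\ge c_0+|u_q|^2-C\bar P .$$

Next, go through the colliders $i$ in increasing order, replacing $u_{i+1}$ by the current $u_{i-1}$. The result $u'$ satisfies (1), and $|u-u'|\le C\bar P$. The group $u_1$ is not changed, so neither are the terms of (4) that contain $\pi$. Therefore $H_x(u,\pi)\ge H_x(u',\pi)-C\bar P$. Combining these bounds with (3) and (5) gives

$$\widetilde E\ge V(x)+c_0+(\kappa\Lambda-C)\bar P .$$

Fix $\Lambda>C/\kappa$. The minimum of $\widetilde E$ is then $V(x)+c_0$, it is attained, and every minimizer has $\bar P=0$. By (3) and (6), every minimizer also has $H_x(u,0)=V(x)$, so $u=u^*$. Thus $\chi(\xi)=x$ and $z_{\rm out}=g(x)$.

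**Step 8: removing the idealization.** Consider a state in which either $E\le E_0$ or $\widetilde E\le E_0$. The relays are ordered acyclically. If all earlier relays are in their linear regime, the input of the next relay is a sum of boundedly many bounded error terms and one of $0$, $x_j$ or $\Lambda P_i$. These last quantities are nonnegative. The input is therefore at least $-B_0$, with $B_0$ independent of $B$.

Take $B\ge B_0$. By induction, all relays are in their linear regime, so $E=\widetilde E$ at this state. The two energies thus have the same minimizers.

In the exceptional case, every minimizer has $y=\lambda g(x)$. Otherwise, a forward attachment copies the nonnegative vector $z_{\rm out}$ along the directed walk from $k$ to $L$, giving $y=g(x)$. There are at most $L$ penalties, and all walks can be taken of length $O(L)$. The total number of nodes is $O(S)$.

**Step 9: rounding the input.** It remains to approximate $g$ without the factor $\lambda$. Add variables $\omega_{ji}$ to $v$, for $1\le j\le n_x$ and $1\le i\le m$. Give the FNN the input $\hat x_j=\sum_i2^{-i}\omega_{ji}$ instead of $\chi(\xi)$. Add to (2) the constraints

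$$\min(\omega_{ji},1-\omega_{ji})=0,\qquad 0\le\chi(\xi)_j-\hat x_j\le2^{-m},$$

penalizing an inequality $A\le0$ by $A_+$. These constraints have a solution whenever $\chi(\xi)\in K$. Take $\lambda=1$ and

$$Q=|\xi|^2+M\Big(\sum_{j,i}\omega_{ji}(\omega_{ji}-1)+\sum_j\delta_jz_j(z_j-p_j)\Big)-|z_{\rm out}|^2,$$

again omitting the last term if $\Gamma$ is not exceptional.

The bracket does not involve $\xi$. As in step 6, its quadratic part is positive definite in $(\omega,z)$ for suitable $\delta_j$. The quadratic part of $Q$ is therefore positive definite for large $M$. The bracket is $O(\bar P)$ on bounded sets, so steps 7 and 8 apply unchanged. Every minimizer has $y=g(\hat x)$ with $\|x-\hat x\|_\infty\le2^{-m}$. This uses $O(mn_x)$ additional nodes. ∎

**Remark 1 (the factor is needed).** Take a top-down chain with $n_x=n_y=1$. In terms of the vector $e$ of non-input errors, $E=|e|^2+(x-G(e))^2$ for a continuous piecewise affine $G$. The output is a coordinate of $e$ plus a constant.

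Every minimizer lies in the relative interior of one of finitely many polyhedra on which $G$ is affine. It therefore minimizes the corresponding convex quadratic over the affine hull. If $J$ is the gradient of $G$ along that hull, this minimizer is affine in $x$, with derivative of norm $|J|/(1+|J|^2)\le1/2$. All input-output pairs thus lie on finitely many lines of absolute slope at most $1/2$. Even $g(x)=x$ cannot be computed exactly.

**Remark 2 (a narrow top layer).** For the top-down chain with $L\ge3$, theorem 1 also holds with $n_L=n_y$. Take $k=2$ and $k^+=1$. Relay the roots $y$ from layer $L$ to a group $y'$ in layer $2$. The errors of these $L-1$ groups sum to $y'$. Their energy is therefore at least $|y'|^2/(L-1)$, with equality exactly when all the errors are equal, in which case $y=y'/(L-1)$. The proof applies with the constraint $y'=(L-1)\lambda z_{\rm out}$, and with the last term of $Q$ multiplied by $L-1$.

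### A.2 Finite route depth limits what PCGs compute

*Proof of theorem 2.* **Part 1.** The free layers form a forward attachment. Split the anchored non-input layers into connected components, ignoring edge directions. Call a component *detached* if no edge joins it to $0$. Its energy is a separate summand that does not depend on $x$, so we fix one minimizer for it. Call a component *simple* if it is joined to $0$ and consists of one layer without a loop.

Call a non-input layer *relevant* if it is $L$, or if it has a directed path to $L$ on which all later layers are free. Every relevant anchored layer lies in a detached or simple component. Otherwise, its component is joined to $0$ and contains an inner two-way edge. A route could cross that edge, reach the relevant layer and continue to $L$, giving $d=\infty$.

A simple layer $k$ has no parent except possibly $0$, so

$$a^k=f(w^{k0}x+b^k)+\epsilon^k .$$

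Stack the errors of the simple layers into a vector $e$, and place their blocks $w^{0k}$ side by side in a matrix $W$. The energy of the anchored layers depends on $e$ only through $We$ and the summand $|e|^2$. At a minimizer, $e$ is therefore orthogonal to $\ker W$. Since $W$ has $n_x$ rows,

$$e=W^{\mathsf T}t\qquad\text{for some }t\in\mathbb R^{n_x}.\tag{7}$$

Substitute (7), and evaluate the relevant layers by a feedforward pass. This defines $\Phi$. Relevant layers that no route reaches are constant, and we absorb them into biases.

To each other relevant layer, assign as its *level* the largest number of forward steps on a route to it. This is at most $d$. A simple layer of level $0$ has no parent and is affine in $t$. Any other simple layer needs one layer of units. A free layer has level at least $1$, and higher level than each of its reachable non-input parents. Thus $\Phi$ has depth at most $d$. If no edge enters $0$, then $W=0$ and $e=0$, which proves the last claim.

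**Part 2.** We count affine pieces against an iterated tent map, following the approach of [17]. Define

$$T(x)=(3x)_+-(3x-1)_+-(3x-2)_+,\qquad G_m(x)=\big(x,T(x),\dots,T^{m-1}(x)\big).$$

An FNN of size $O(m^2)$ computes $G_m$, by using three nodes per iteration and copying earlier values. The map $T$ sends each of $[0,1/3]$ and $[2/3,1]$ onto $[0,1]$. Hence the coordinates of $G_m$ visit these two intervals in all $2^m$ combinations. Since $1/7<1/6$, the functions $\Phi_j-\lambda/2$ must take all $2^m$ strict sign patterns on the $(x,t)$-plane.

Any $n$ lines cut the plane into at most $1+n+\binom n2\le(n+1)^2$ regions. Applying this at each depth, we cover the plane by at most $(N+1)^{2d}$ closed convex sets on which $\Phi$ is affine. On each set, the $m$ affine functions have at most $(m+1)^2$ strict sign patterns. The bound follows. ∎

*Proof of corollary 1.* If $d\ge2$, universality follows from theorem 1 and the universality of FNNs of depth two.

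If $d\le1$, the proof above shows that $\Phi$ is constant or has one of the forms

$$f(Ux+U't+b),\qquad f(Ux+b)+U't,$$

according to whether $L$ is free or simple. With $m$ outputs, these maps have depth at most one and at most $m$ units, however large the PCG is. Computing $G_m$ within $1/7$ would require $(m+1)^4\ge2^m$, which fails for $m=17$.

The equivalence and the size bound in part 2 follow from theorems 1 and 2. For strictness, apply step 9 with $g(x)=x$ and $n_x=m=1$. The output is $0$ for $x<1/2$ and $1/2$ for $x>1/2$, whereas every FNN is continuous. ∎

### A.3 Cycles do not anchor sigmoidal PCGs

*Proof of theorem 3.* Since $f$ is bounded, $E$ is coercive and has minimizers. By Brouwer's fixed point theorem, the errors of any set of non-input layers can be made zero while all other layers are held fixed.

Let $\mathcal A$ be the set of non-input layers with a directed path to $0$. Each is reached by an input route. Layers outside $\mathcal A\cup\{0\}$ feed only each other. The minimizers are thus obtained by minimizing the energy of $\mathcal A\cup\{0\}$ and making all other errors zero.

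**Necessity.** Suppose that no route as in the theorem exists, and take $n_x=1$.

First suppose that $L$ has no parent except possibly $0$. Then $y=f(Ux+b)+e$, where $e$ is the output error. All non-input errors can be made zero, so every minimizer satisfies $|e|^2\le(1+\sup|f|)^2$.

Choose a target all of whose coordinates take the values $\alpha,\alpha+4\gamma,\alpha$ at $x=0,1/2,1$, with $\gamma>0$ and both values in $f(\mathbb R)$. Each coordinate of $f(Ux+b)$ is monotone, so it misses the target by at least $2\gamma$ at one of these points. Approximation within $\gamma$ then forces $|e|^2\ge n_y\gamma^2/3$ at one of them. This is impossible for large $n_y$.

Now suppose that $L$ has non-input parents. No input route to such a parent $k$ has a forward step, since we could otherwise append $k\to L$. There are two possibilities.

- If $k\in\mathcal A$, then $k$ has no parent, and no child in $\mathcal A$. Indeed, an edge $0\to k$ would be a forward step, and any other such edge could be crossed in both directions. The argument for (7) shows that these layers are jointly affine in one scalar $t$.
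- If $k\notin\mathcal A$, then no input route reaches $k$, because leaving $\mathcal A\cup\{0\}$ takes a forward step. So $k$ has no ancestor in $\mathcal A\cup\{0\}$. Fix a zero-error state of all these parents and their ancestors, independently of $x$. Brouwer's theorem extends it to the other layers outside $\mathcal A\cup\{0\}$.

The first point also shows that $L\notin\mathcal A$, so the output error is zero. Thus $Y(x)$ always contains a point $f(Ux+U't+b)$, with $U,U',b$ fixed. Relative to $f(0)$, such points have at most $(n_y+1)^2$ strict sign patterns. The target $f(G_6-1/2)$, taken coordinatewise, has $64>49$ patterns with a positive margin. It cannot be approximated.

**Sufficiency.** Fix a target $g$, and take a route as in the theorem. Let $k$ be its last layer in $\mathcal A\cup\{0\}$ before the final step. The rest of the route is a directed walk from $k$ to $L$ of positive length. If $k=0$, this walk has length at least two, and we attach an approximating FNN along it.

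Next suppose that $k\ne0$ and that no edge joins $k$ to a layer of $\mathcal A$, including itself. Then $k$ directly follows $0$ on the route. If the first step is forward, we again attach an FNN. Otherwise $k\to0$, and the walk from $k$ to $L$ has length at least two.

In that case, place $n_x$ roots with errors $u$ in layer $k$, and predict $x$ by $f(\theta u)$. For small $\theta>0$, the energy $|u|^2+|x-f(\theta u)|^2$ is strongly convex, uniformly on $K$. Its minimizer is continuous in $x$ and satisfies

$$x_j=f(\theta u_j)+\frac{u_j}{\theta f'(\theta u_j)} .$$

So $g(x)$ is a continuous function of $u$ on a compact set. We attach an FNN that approximates it.

In the remaining case, an edge joins $k\neq0$ to a layer of $\mathcal A$. Replace $k$ by the tail of that edge. Now $k$ has a directed walk to $0$ of length at least two, and one to $L$ of positive length. Neither has $0$ in its interior.

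Put $\bar x=x-f(0)\mathbf 1$. Extend $h(\bar x)=f^{-1}(g(x))$ to a bounded uniformly continuous function on $\mathbb R^{n_x}$, and let $\tilde h=h-h(0)$. Choose a continuous, compactly supported cutoff $\zeta$ with values in $[0,1]$, equal to $1$ on $K-f(0)\mathbf 1$. For $\xi\in\mathbb R^{n_x}$ and $\eta\in\mathbb R^{n_y}$, define

$$\psi(\xi,\eta)=\zeta(\xi)\big(1-|\eta-\tilde h(\xi)|\big)_+,\qquad G(\xi,\eta)=\frac{\psi(\xi,\eta)\,\xi}{f'(0)} .$$

Let $\delta,\nu,\theta>0$. Place roots with errors $\sqrt\theta\,(\xi,\sqrt\delta\,\eta)$ in layer $k$. Since $G$ is continuous with compact support, the cited fact gives a network $\widehat G$ within $\nu$ of $G$ everywhere, whose hidden layers lie along the walk to $0$. Predict $x$ by applying $f$ to $\theta$ times the output of this network.

Errors $e$ in its hidden nodes change its output by $O(|e|)$, and $\widehat G$ is bounded. Taylor's theorem gives

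$$\frac{E-|\bar x|^2}{\theta}=|\xi|^2+\delta|\eta|^2-2f'(0)\,\bar x\cdot\widehat G(\xi,\eta)+\frac{|e|^2}{\theta}+O\big(|e|+\theta+\theta|e|^2\big),$$

with constants independent of $\theta,x,\xi,\eta$. For small $\theta$, the last two terms sum to at least $-O(\theta)$, and to $O(\theta)$ when $e=0$.

Given $\delta$, choose first $\nu$ and then $\theta$ small. Every minimizer of $E$ then minimizes $|\xi|^2+\delta|\eta|^2-2\psi\,\bar x\cdot\xi$ to within $\delta^2$. Comparing it with the point $(\bar x,\tilde h(\bar x))$, where $\psi=1$, gives

$$|\xi-\psi\bar x|^2+(1-\psi^2)|\bar x|^2+\delta|\eta|^2\le\delta|\tilde h(\bar x)|^2+\delta^2.\tag{8}$$

Fix $\rho>0$ and let $\delta\to0$. Where $|\bar x|\ge\rho$, inequality (8) gives $\psi\to1$ and $\xi\to\bar x$ uniformly. By the definition of $\psi$, it follows that $\eta\to\tilde h(\bar x)$. Where $|\bar x|<\rho$, it gives

$$|\eta-\tilde h(\bar x)|\le2|\tilde h(\bar x)|+\sqrt\delta,$$

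which is small for small $\rho$ and $\delta$, since $\tilde h(0)=0$. Hence $f(\eta+h(0))\to g(x)$, uniformly over inputs and minimizers.

Finally, attach an FNN along the walk from $k$ to $L$. If the walk has length one, it computes $f(\eta+h(0))$ exactly. If the walk is longer, it approximates this function on the bounded set allowed by (8). ∎
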